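\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\topz}{\mathrm{top}}
\newcommand{\CLB}{C_{\mathrm{LB}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\title{Private Aggregation in Hierarchical Wireless Federated Learning with Known and Unknown Client Movements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hierarchical wireless federated learning, clients reach the federator through base stations, up to $z$ of which may collude. Egger, Hofmeister, Wachter-Zeh and Bitar showed that a client in range of $z+v$ base stations must communicate $(z+v)/v$ times the length of its gradient. They came within a constant factor of this bound for a single iteration. We determine how far their result can be improved over $T$ iterations during which the clients move. For known movements, we characterize the optimal cost. It can be smaller than the sum of the single-iteration bounds by a factor approaching $z+1$. For unknown movements, no scheme stays within a factor of this optimum that is independent of $z$. The best possible factor for long trainings is $\sqrt z/2$, up to an additive error of $2$. If connectivity is known $L\ge1$ iterations ahead, the factor is $\Theta(1+\sqrt{\min\{z,T/L\}})$. It falls to $(1+o(1))\ln z/\ln\ln z$ if, in addition, clients never return to a base station. It rises to $(1+o(1))z/2$ if $T$ is unknown. The lower bounds hold for interactive, nonlinear schemes under partial collusion. The matching schemes are linear and private under full collusion.
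\end{abstract}

\section{Introduction}
Federated learning trains a model on data that stays with the clients. In every iteration, each client computes a gradient, and a federator uses the sum of the gradients to update the model. Individual gradients carry information about the data. Private aggregation therefore lets the federator learn their sum and nothing else~\cite{bonawitz}.

Egger et al.~\cite{egger} studied this task in wireless systems where clients communicate only through base stations and hold no keys in advance. If $z$ base stations may collude, a client connected to $z+v$ of them needs $d(z+v)/v$ symbols for a gradient of dimension $d$. For many clients, their scheme for partial collusion is within a factor of about three of the resulting lower bound. They name client movement as one way of reaching enough base stations, but their analysis concerns one iteration with fixed connectivity.

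Movement couples the iterations. Symbols left at a base station can protect later gradients, even when that base station is out of range. A client must therefore decide how much to send to a base station while it still can. If it sends much and later finds good coverage, the symbols are wasted. If it sends little and then remains in range of only $z+1$ base stations, each further gradient costs $(z+1)d$ symbols. We determine both the gain from movement and the part of it that can be secured without knowing the future.

\emph{Related work:}
Since~\cite{egger}, the limits of hierarchical private aggregation have been studied for trees~\cite{zhang}, for clients connected to several colluding relays~\cite{xu}, and with dropouts~\cite{li}. Sun~\cite{sun} determined the capacity of interactive secure summation among fully connected parties. These results concern a single aggregation on a given network. Mobility in federated learning is surveyed in~\cite{survey}. We know of no earlier bounds on the optimal cost of information-theoretically private aggregation along a changing sequence of connectivity sets.

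Several of our tools have precedents. Khalil et al.~\cite{khalil} store keys in good states of a fading wiretap channel and spend them in bad ones. On-line and evolving secret sharing~\cite{csirmaz,komargodski} assign shares of one secret to parties that arrive over time. Competitive ratios of square-root order occur in online price search~\cite{elyaniv,lorenz}. In our problem an iteration has no price of its own, since the value of a symbol depends on where all earlier and later symbols go. Our code is a causal version of the coset coding of Ozarow and Wyner~\cite{ozarow}, with rank conditions resembling those of strongly-MDS convolutional codes~\cite{gluesing}. The converse starts from the standard fact that a party's links determine its input; see~\cite{chor} and~\cite[Lemma~1]{sun}.

\emph{Contributions:}
We first characterize the link loads that allow private aggregation over $T$ iterations. Coding across iterations does not reduce the load of a static client. It can make privacy asymptotically free for a moving one.

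Our main results give the optimal \emph{competitive ratio}. This is the worst-case ratio between the cost of a scheme that knows the connectivity only $L$ iterations ahead and the optimum in hindsight. As in~\cite{egger}, at least $z+1$ base stations are always in range. Table~\ref{tab} lists the ratios, each with its exact leading constant. The order $\sqrt z$ persists when a link carries at most one gradient length per iteration.

\begin{table}[h]
\centering
\caption{Optimal competitive ratios with $z$ colluding base stations}\label{tab}
\begin{tabular}{lll}
\hline
Setting & Ratio & Reference\\
\hline
Iterations treated separately as in~\cite{egger}, $T\to\infty$ & $z+1$ & Example~\ref{ex}\\
$T$ unknown, any fixed $L$ & $z/2+O(z^{2/3})$ & Theorem~\ref{thm:horizon}\\
$T\ge z^{3/2}(L+1)$ & $\sqrt z/2\pm2$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
$1\ll T/L\ll z$ & $(1+o(1))\sqrt{T/(2L)}$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
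No returns, $L=0$, $T\ge z^{3/2}$ & $\sqrt z/2\pm2$ & Theorem~\ref{thm:nr}\\
No returns, $L\ge1$, $T\ge z(z+1)L$ & $(1+o(1))\ln z/\ln\ln z$ & Theorem~\ref{thm:nr}\\
\hline
\end{tabular}
\end{table}

\emph{Outline:}
Section~\ref{sec:pre} defines routes and schedules. Section~\ref{sec:model} gives the model and a lower bound, which the scheme of Section~\ref{sec:known} attains asymptotically. Section~\ref{sec:unknown} treats unknown routes, and Section~\ref{sec:var} varies the assumptions. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
\emph{Notation:}
We write $[m]=\{1,\dots,m\}$, $(a)^+=\max\{a,0\}$ and $H_m=\sum_{j=1}^m1/j$. Entropy $\mathrm H$ and mutual information $\mathrm I$ are taken to base $q$. Throughout, $b>z\ge1$ are integers.

\emph{Hidden Load:}
For $\x\in\mathbb R_{\ge0}^b$, let $|\x|$ be the sum of its entries and $\topz(\x)$ the sum of its $z$ largest entries. The load hidden from the worst coalition is
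\[
\phi(\x):=|\x|-\topz(\x)=\min_{|\cB|=z}\sum_{u\notin\cB}x_u .
\]
The function $\phi$ is continuous, monotone, concave and superadditive. For every $\theta\ge0$, the inequality $x_u\le\theta+(x_u-\theta)^+$ gives the equivalent bounds
\begin{equation}\label{eq:theta}
\topz(\x)\le z\theta+\sum_u(x_u-\theta)^+,\qquad
\phi(\x)\ge\sum_u\min\{x_u,\theta\}-z\theta .
\end{equation}
Both are equalities when $\theta$ is the $(z+1)$-st largest entry of $\x$.

\emph{Routes and Schedules:}
A \emph{route} is a sequence $\cR=(\cU_1,\dots,\cU_T)$ of nonempty subsets of $[b]$ with $|\cU_1|>z$. The set $\cU_t$ contains the base stations in range in iteration $t$. We put
\[
w_t:=|\cU_1\cup\dots\cup\cU_t|-z,\qquad \lambda_t:=\max_{s\le t}\frac{s}{w_s}.
\]

\begin{definition}[Feasible Schedule]
A \emph{schedule} for $\cR$ is an entrywise nondecreasing sequence $\mathbf 0=\x_0,\x_1,\dots,\x_T\in\mathbb R^b$ in which $\x_t-\x_{t-1}$ is supported on $\cU_t$. Its \emph{cost} is $|\x_T|$. It is \emph{feasible} if
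\begin{equation}\label{eq:feas}
|\x_t|-|\x_{t-1}|\ge1\quad\text{and}\quad\phi(\x_t)\ge t\qquad\text{for all }t\in[T].
\end{equation}
The least cost of a feasible schedule is denoted by $\OPT(\cR)$.
\end{definition}

The entry $x_{t,u}$ will be the cumulative communication between a client and base station $u$, in units of $d$ symbols. To \emph{raise} $u$ to a level means to increase its entry to that level if it is lower. The following two statements are proved in Appendix~\ref{app:pre}.

\begin{lemma}[Stopping Rule]\label{lem:stop}
Let $(\y_t)$ be a schedule with $\phi(\y_t)\ge t$ for all $t$. There is a feasible schedule of cost at most $2T+\topz(\y_T)$ whose $t$-th vector depends only on $T$ and on $(\y_s,\cU_s)_{s\le t}$.
\end{lemma}

\begin{proposition}[Cost of a Route]\label{prop:opt}
Every route satisfies $T+z\lambda_T\le\OPT(\cR)\le2T+z\lambda_T$.
\end{proposition}

\section{Wireless System Architecture With Moving Clients}\label{sec:model}
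There are $n\ge2$ clients, $b$ base stations and a federator. Client $i$ follows a route $\cR_i$ that is independent of the data and need not be kept secret. In each iteration, it has private point-to-point links to the base stations in range. The base stations are linked to the federator and to each other. Links of the latter kind are also used for key aggregation in~\cite{egger}.

Client $i$ obtains its gradient $\g_{i,t}\in\mathbb F_q^d$ at the start of iteration $t$. The federator must recover $\sum_i\g_{i,t}$ without error by the end of that iteration. All parties have unlimited memory and independent local randomness, which is also independent of the gradients. An iteration may contain any number of two-way rounds. Message lengths may depend on the routes, but not on the gradients or the local randomness.

\emph{Adversary Model:}
The parties are honest but curious. A set $\mathcal C$ of clients and a set $\cB$ of at most $z$ base stations share their observations with the federator. These sets are unknown and remain fixed during the training.

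\emph{Privacy Measure:}
Let $\mathcal H=[n]\setminus\mathcal C$. Let $\mathcal G^{\mathcal H}$ and $\mathcal G^{\mathcal C}$ collect the respective gradients of all iterations, and let $\g^\Sigma$ collect the $T$ sums $\sum_{i\in\mathcal H}\g_{i,t}$. Writing $\mathcal O$ for observations, we require for every joint distribution of the gradients that
\begin{equation}\label{eq:priv}
\mathrm I\big(\mathcal O^{\mathcal C},\mathcal O^{\cB},\mathcal O^F;\mathcal G^{\mathcal H}\mid\g^\Sigma,\mathcal G^{\mathcal C}\big)=0 .
\end{equation}
This is the full collusion guarantee of~\cite{egger}, applied to the whole training. Our lower bounds use only its consequence for $\mathcal C=\emptyset$,
\begin{equation}\label{eq:weak}
\mathrm I\big(\mathcal O^{\cB};\mathcal G^{[n]}\mid\g^\Sigma\big)=0,
\end{equation}
which is also required under partial collusion.

\emph{Communication Cost:}
The cost $C$ counts the symbols of $\mathbb F_q$ sent over all links during the $T$ iterations. Following~\cite{egger}, we exclude the distribution of the model.

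\begin{theorem}[Lower Bound on the Communication Cost]\label{thm:converse}
Consider a correct scheme satisfying~\eqref{eq:weak}, and fix a client. Let $d\,x_{t,u}$ be the number of symbols that it exchanges with base station $u$ in the first $t$ iterations. Then $(\x_t)$ is a feasible schedule. Consequently,
\[
C\ge\CLB:=d\sum_{i=1}^n\OPT(\cR_i).
\]
\end{theorem}
\begin{proof}
Let all gradients be independent and uniform, and let $i$ be the client. Let $\Omega$ consist of its gradients and randomness, and $\Omega'$ of those of all other parties. Let $\Pi_t$ be the transcript of its links up to the end of iteration $t$.

The pairs $(\Omega,\Omega')$ that produce a given transcript form a product set. Hence $\Omega$ and $\Omega'$ are independent given $\Pi_t$. The tuple $G=(\g_{i,1},\dots,\g_{i,t})$ is a function of $\Omega$. By correctness it is also a function of $(\Omega',\Pi_t)$. It follows that $\mathrm H(G\mid\Pi_t)=\mathrm H(G\mid\Pi_t,\Omega')=0$.

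Since $\g_{i,t}$ is independent of $\Pi_{t-1}$, we get
\[
d=\mathrm I(\g_{i,t};\Pi_t\mid\Pi_{t-1})\le d\,(|\x_t|-|\x_{t-1}|).
\]
Now let $|\cB|=z$, and let $\Pi_t^{\cB}$ be the part of $\Pi_t$ exchanged with $\cB$. Since $n\ge2$, the tuple $G$ is independent of $\g^\Sigma$. Therefore
\[
\mathrm I(G;\Pi_t^{\cB})\le\mathrm I(G;\g^\Sigma)+\mathrm I(G;\mathcal O^{\cB}\mid\g^\Sigma)=0 .
\]
Thus $td=\mathrm H(G\mid\Pi_t^{\cB})\le\mathrm H(\Pi_t\mid\Pi_t^{\cB})\le d\sum_{u\notin\cB}x_{t,u}$, which completes~\eqref{eq:feas}.
\end{proof}

For a static client with $z+v$ base stations in range, $\lambda_T=T/v$ and $\OPT=T(z+v)/v$. The per-client bound of~\cite{egger} thus survives coding across iterations as long as the client does not move.

\section{Private Aggregation with Known Routes}\label{sec:known}
We turn any feasible schedules into a scheme. Its actions in iteration $t$ depend only on the schedules up to $t$, so it will also serve for unknown routes.

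Assume $d\ge b^2$, and let $N=\lfloor\sqrt d\rfloor$, $\ell=\lceil d/N\rceil$ and $Q=q^\ell\ge2^b$. A \emph{packet} is an element of $\mathbb F_Q$. After zero-padding, a gradient is a column vector of $N$ packets. In iteration $t$, a client with schedule $(\x_t)$ sends $\lceil N(x_{t,u}-x_{t-1,u})\rceil$ packets to base station $u$.

\paragraph{Code Construction}
Each client has a public matrix $\mathbf M$ with one column per packet. In iteration $t$, we add the new columns, extend the old rows by zeros, and append a block $\mathbf M_t$ of $N$ rows with two properties.
\begin{enumerate}
\item[(P1)] The rows of $\mathbf M_t$ are linearly independent on the packets of iteration $t$.
\item[(P2)] For every $\cB$ of size $z$, all $tN$ rows are linearly independent on the packets not sent to $\cB$.
\end{enumerate}
The rows can be chosen one at a time. By~\eqref{eq:feas}, the column sets in (P1) and (P2) have at least $N$ and $tN$ elements, respectively. Each of the $\binom bz+1\le Q$ conditions therefore excludes a proper subspace of candidates for the next row. A vector space over $\mathbb F_Q$ is not a union of $Q$ proper subspaces, so a valid row exists. We take the lexicographically first one.

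\paragraph{Encoding by the Clients}
Let $\mathbf p$ contain all packets of client $i$ up to and including iteration $t$. The client draws its new packets uniformly subject to $\mathbf M_t\mathbf p=\g_{i,t}$. This is possible by (P1).

\paragraph{Aggregation by the Base Stations}
Base station $u$ multiplies every packet it has ever received by the corresponding column of the sender's block $\mathbf M_t$. It sums the products and keeps the first $d$ coordinates over $\mathbb F_q$. The resulting vectors $\mathbf a_{t,u}$ satisfy $\sum_u\mathbf a_{t,u}=\sum_i\g_{i,t}$.

These vectors are summed using standard pairwise masks~\cite{chor,bonawitz}. For every pair $u<u'$ with $u\le z+1$, base station $u$ sends a fresh uniform key in $\mathbb F_q^d$ to $u'$. Each base station adds the keys it sent to $\mathbf a_{t,u}$, subtracts those it received, and forwards the result. The federator adds the $b$ messages, and the keys cancel.

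\begin{example}\label{ex}
A client travels along a road with $\cU_t=\{t,\dots,t+z\}$. If iterations are treated separately, it needs $(z+1)Td$ symbols. Yet $(T+z)d$ symbols suffice, which is optimal by Proposition~\ref{prop:opt} and Theorem~\ref{thm:converse}.

For an explicit code, take $N=1$ and $Q=q^d>T+z$. Let $\alpha$ be primitive in $\mathbb F_Q$, and let $c(X)=\sum_{j=0}^zc_jX^j=\prod_{j=1}^z(X-\alpha^j)$. Base station $u$ receives a single packet $p_u$ when it first comes into range. The packets $p_1,\dots,p_z$ are uniform, and
\[
p_{t+z}=\g_{i,t}-\sum_{j=0}^{z-1}c_jp_{t+j}.
\]
A nonzero combination of the rows of $\mathbf M$ is a nonzero multiple of $c(X)$ of degree below $Q-1$. By the BCH bound it has at least $z+1$ nonzero coefficients, so (P2) holds. After the first iteration, the client sends exactly as much as it would without privacy.
\end{example}

\subsection{Privacy Analysis}
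\begin{theorem}[Privacy with Full Collusion]\label{thm:privacy}
For all feasible schedules, the scheme satisfies~\eqref{eq:priv} for every set $\mathcal C$ of clients and every set $\cB$ of at most $z$ base stations.
\end{theorem}
The proof is in Appendix~\ref{app:privacy}.

\subsection{Analysis of Communication Cost}
\begin{theorem}[Communication Cost with Known Routes]\label{thm:cost}
If the schedule of client $i$ has cost $\sigma_i$, then
\[
C\le\Big(1+\frac{3b}{\sqrt d}\Big)d\sum_{i=1}^n\sigma_i+(z+2)bdT .
\]
With optimal schedules, $C/\CLB\le1+3b/\sqrt d+(z+2)b/n$.
\end{theorem}
\begin{proof}
Client $i$ sends at most $\ell(N\sigma_i+bT)$ symbols. The first term follows from $N\ell\le d+\sqrt d$, $\ell\le2\sqrt d$ and $T\le\sigma_i$. In each iteration, the base stations send at most $(z+1)b$ keys and $b$ messages of length $d$. The last claim uses $\CLB\ge ndT$.
\end{proof}

Hence $\CLB$ is the optimal cost up to a factor that tends to one as $n,d\to\infty$. This holds even if only one base station is in range in each iteration after the first.

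\section{Private Aggregation with Unknown Routes}\label{sec:unknown}
From now on, all routes satisfy $|\cU_t|\ge z+1$ for every $t$. A \emph{policy with lookahead $L\ge0$} chooses $\x_t$ as a function of $T$ and $\cU_1,\dots,\cU_{\min\{t+L,T\}}$, and must produce a feasible schedule on every route. It has \emph{ratio} $\rho$ if its cost is at most $\rho\,\OPT(\cR)$ on every route. Let $\rho^\star(z,T,L)$ be the infimum of these ratios. Our upper bounds hold for all $b$, and our lower bounds assume $b\ge(z+2)^2$.

Bounds for policies are bounds for arbitrary schemes. By Theorem~\ref{thm:cost}, a policy of ratio $\rho$ gives a scheme with $C\le(\rho+o(1))\CLB$ as $n,d\to\infty$. Conversely, suppose that a scheme with lookahead $L$ always has $C\le\rho\,\CLB$. Give all clients the same route and average the $n$ schedules of Theorem~\ref{thm:converse}. The constraints~\eqref{eq:feas} are convex, so this defines a policy of ratio $\rho$. The same averaging covers the expected cost of schemes that choose their message lengths by public randomness.

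\begin{theorem}[Lower Bound with Unknown Routes]\label{thm:lower}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $T\ge z^{3/2}(L+1)$, then $\rho^\star(z,T,L)\ge\sqrt z/2-2$.
\item[(b)] If $L\ge1$, then $\rho^\star(z,T,L)\ge\frac19\big\lfloor\sqrt{\min\{z,T/L\}}\big\rfloor$.
\item[(c)] If $L\ge1$, $T/L\to\infty$ and $T/(Lz)\to0$, then $\rho^\star(z,T,L)\ge(1-o(1))\sqrt{T/(2L)}$.
\end{enumerate}
\end{theorem}

In the proof, disjoint groups of base stations go out of range in turn, each for $L$ iterations. When a group leaves, the client cannot tell whether it will come back. It must therefore prepare for the permanent loss of every group, although at most one such loss occurs.

\begin{proof}
Let $m_1\le\dots\le m_K$ be positive integers with sum at most $z$, and assume $\tau:=KL+1\le T$. Choose disjoint sets $\mathcal A,\mathcal S_K,\mathcal W$ of $z+1$, $m_K$ and $z^2+z$ base stations. Choose disjoint groups $\mathcal D_1,\dots,\mathcal D_K\subseteq\mathcal A$ and nested sets $\mathcal S_1\subseteq\dots\subseteq\mathcal S_K$ with $|\mathcal D_k|=|\mathcal S_k|=m_k$. Each set
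\[
\mathcal V_k:=(\mathcal A\setminus\mathcal D_k)\cup\mathcal S_k
\]
has $z+1$ elements.

All routes start with $\cU_1=\mathcal A\cup\mathcal S_1$. Phase $k$ consists of the iterations $(k-1)L+2,\dots,kL+1$, in which $\mathcal V_k$ is in range. The phases are empty if $L=0$. Route $\cR^{(k)}$ passes through phases $1,\dots,k$ and then stays at $\mathcal V_k$. Route $\cR^{(\infty)}$ passes through all phases and then stays at $\mathcal W$.

Fix a policy of ratio $\rho$. Let $a_k$ be its load on $\mathcal D_k$ after iteration $(k-1)L+1$. At that time it has seen the route only up to iteration $kL+1$. Hence $a_k$ is the same on $\cR^{(k)}$ and $\cR^{(\infty)}$. Since the groups are disjoint, $\sum_ka_k\le\rho\,\OPT(\cR^{(\infty)})$.

On $\cR^{(k)}$, only $\mathcal V_k\cup\mathcal D_k$ is ever in range, and the load on $\mathcal D_k$ remains $a_k$. Taking for $\cB$ the $z$ most loaded members of $\mathcal V_k$ gives $T\le a_k+|\x_T|/(z+1)$. Summing over $k$ yields
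\begin{equation}\label{eq:key}
KT\le\rho\Big(\OPT(\cR^{(\infty)})+\frac1{z+1}\sum_{k=1}^K\OPT(\cR^{(k)})\Big).
\end{equation}

Let $\mu=\max_k(kL+1)/(m_k+1)$. We have $w_1=m_1+1$, and $w_t=m_k+1$ while the client is at $\mathcal V_k$. Proposition~\ref{prop:opt} gives
\[
\OPT(\cR^{(k)})\le2T+z\mu+zT/m_k .
\]
It also shows that the first $\tau$ iterations of $\cR^{(\infty)}$ can be served at cost $2\tau+z\mu$. Each later iteration can be served by adding $1/z^2$ to every member of $\mathcal W$. Thus
\begin{equation}\label{eq:good}
\OPT(\cR^{(\infty)})\le(1+1/z)T+\tau+z\mu .
\end{equation}
Substituting into~\eqref{eq:key}, we obtain
\begin{equation}\label{eq:master}
\frac K\rho\le1+\sum_{k=1}^K\frac1{m_k}+\frac{2K+1}z+\frac{\tau+(z+K)\mu}T .
\end{equation}

For (a), take $K=m_k=\lfloor\sqrt z\rfloor$. Then $\tau\le z(L+1)\le T$ and $\mu\le L+1$. The last two terms of~\eqref{eq:master} are each at most $3/K$. Hence $\rho\ge K/(2+6/K)\ge(K-3)/2\ge\sqrt z/2-2$.

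For (b), take $K=\lfloor\sqrt{\min\{z,T/L\}}\rfloor$. We may assume $K\ge2$, because $\rho\ge1$. Let $m_k=\lfloor z/K\rfloor\ge K$. Then $\tau\le2KL\le T$ and $\mu\le2K^2L/z\le2T/z$. The right side of~\eqref{eq:master} is at most $1+1+5/4+5<9$.

For (c), let $h=T/L$ and fix $\varepsilon>0$. Take
\[
K=\lfloor\sqrt{2h}\rfloor,\quad k_0=\lceil\varepsilon K\rceil,\quad
\gamma=\Big\lfloor\frac{2z}{(K+k_0+1)^2}\Big\rfloor,\quad m_k=\gamma(k+k_0).
\]
Then $\sum_km_k\le z$ and $\gamma\sim z/((1+\varepsilon)^2h)\to\infty$. The quantities $\sum_k1/m_k\le1/(\varepsilon\gamma)$, $K/z$ and $\tau/T$ tend to zero, and $\mu\le L/\gamma$. So~\eqref{eq:master} gives $K/\rho\le1+(1+\varepsilon)^2+o(1)$. Letting $\varepsilon\to0$ proves the claim.
\end{proof}

Two policies match these bounds. Each defines a schedule $(\y_t)$ and then applies Lemma~\ref{lem:stop}.

\paragraph{Policy Without Lookahead}
In iteration $t$, raise every base station in range to $\frac{\sqrt z}2\big(\frac Tz+\lambda_t\big)$.

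\paragraph{Policy With Lookahead $L\ge1$}
In iteration $s$, raise every base station in range to $\lambda_{\min\{s+L,T\}}$. Say that $u\in\cU_s$ \emph{departs} if $s+L\le T$ and $u\notin\cU_{s+1}\cup\dots\cup\cU_{s+L}$. Raise every departing base station also to $T/w_{s+L}$.

\begin{theorem}[Communication Cost with Unknown Routes]\label{thm:upper}
For all $z,T,L$,
\[
\rho^\star(z,T,L)\le2+\min\Big\{\frac{\sqrt z}2,\sqrt{\frac T{2L}}\Big\},
\]
where the second term in the minimum is infinite for $L=0$.
\end{theorem}
\begin{proof}
Under the first policy, all $z+w_t$ base stations met by iteration $t$ have level at least $\frac{\sqrt z}2\cdot\frac Tz$. At least $z+1$ of them have an additional $\frac{\sqrt z}2\lambda_t$. By superadditivity,
\begin{equation}\label{eq:amgm}
\phi(\y_t)\ge\frac{\sqrt z}2\Big(\frac{w_tT}z+\lambda_t\Big)\ge\frac{t\sqrt z}2\Big(\frac{w_t}z+\frac1{w_t}\Big)\ge t .
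\end{equation}
Moreover, $\topz(\y_T)\le\frac{\sqrt z}2(T+z\lambda_T)$. Lemma~\ref{lem:stop} and Proposition~\ref{prop:opt} give the ratio $2+\sqrt z/2$.

For the second policy, fix $t$ and a base station met by then. Let $s\le t$ be its latest iteration in range. If $t\le s+L$, its level is at least $\lambda_t\ge t/w_t$. Otherwise it departed in iteration $s$, and its level is at least $T/w_{s+L}\ge t/w_t$. Hence $\phi(\y_t)\ge t$.

To bound the cost, consider the departures in iterations $(k-1)L+1,\dots,kL$, if there are any. They involve distinct base stations, all of which are out of range in iteration $kL+1$. There are thus at most $w_{kL+1}$ of them, each with departure level at most $T/w_{kL+1}$. For $\theta>0$, the total excess of these levels over $\theta$ is at most
\[
(T-\theta w_{kL+1})^+\le(T-\theta kL/\lambda_T)^+ .
\]
The sum over $k\ge1$ is at most the corresponding integral over $k\ge0$, which is $T^2\lambda_T/(2\theta L)$. Applying~\eqref{eq:theta} with threshold $\lambda_T+\theta$ gives
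\[
\topz(\y_T)\le z\lambda_T+z\theta+\frac{T^2\lambda_T}{2\theta L}.
\]
For the best $\theta$, the last two terms sum to $2\sqrt{T/(2L)}\sqrt{Tz\lambda_T}\le\sqrt{T/(2L)}\,(T+z\lambda_T)$. Lemma~\ref{lem:stop} and Proposition~\ref{prop:opt} give the ratio $2+\sqrt{T/(2L)}$.
\end{proof}

In particular, for $L\ge1$ and $z\to\infty$, a bounded ratio is possible exactly when the lookahead covers a constant fraction of the training.

\begin{remark}
Suppose that $z+v$ base stations are always in range and that $v$ divides $z$. Then the optimal ratio for $T\ge(z/v)^{3/2}(L+1)$ is within $2$ of $\frac12\sqrt{z/v}$. For the upper bound, use this factor in the first policy; the term $1/w_t$ in~\eqref{eq:amgm} becomes $v/w_t$. For the lower bound, take the routes for threshold $z/v$ and replace each base station by $v$ copies. Merging the copies and splitting loads evenly among them both preserve feasibility and cost.
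\end{remark}

\section{Private Aggregation Under Other Assumptions}\label{sec:var}

\subsection{Routes Without Returns}
A route has \emph{no returns} if every base station is in range during at most one interval of iterations. This is the case for straight movement through convex cells. Let $\rho^\star_{\mathrm{nr}}$ be the optimal ratio on such routes. Here one iteration of lookahead brings an exponential improvement.

\begin{theorem}[Communication Cost Without Returns]\label{thm:nr}
If $T\ge z^{3/2}$, then $|\rho^\star_{\mathrm{nr}}(z,T,0)-\sqrt z/2|\le2$. If $L\ge1$ and $T\ge z(z+1)L$, then
\[
\frac{H_z}{10+\ln H_z}\le\rho^\star_{\mathrm{nr}}(z,T,L)\le\frac{H_z}{1+\ln H_z}+2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:nr}. One return per base station removes the improvement, since the routes in the proof of Theorem~\ref{thm:lower} use at most two intervals per base station.

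\subsection{Unknown Number of Iterations}
Training may end according to a convergence criterion. Suppose that the policy learns $T$ only when the last iteration enters its lookahead window, and that its ratio must hold for all $T$.

\begin{theorem}[Communication Cost with Unknown $T$]\label{thm:horizon}
For every $L\ge0$, the optimal ratio is at least $z/2$ and at most $z/2+O(z^{2/3})$.
\end{theorem}
The proof is in Appendix~\ref{app:horizon}. The ratio $z+1$ of separate iterations can thus be improved by a factor of two asymptotically, and no more.

\subsection{Bounded Link Capacity}
The policies above may send many symbols in a single iteration. Now require $x_{t,u}-x_{t-1,u}\le1$, both for the policy and for the optimum in hindsight.

\begin{theorem}[Communication Cost with Bounded Links]\label{thm:cap}
With this restriction and known $T$, the optimal ratio is at most $\sqrt z+2$. For fixed $z$ and $L$, its limit inferior as $T\to\infty$ is at least $\sqrt z/3-1$.
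\end{theorem}
The proof is in Appendix~\ref{app:cap}.

\section{Conclusion}\label{sec:concl}
For moving clients, the single-iteration limits of~\cite{egger} can be beaten by a factor approaching $z+1$. We characterized the optimal cost for known routes and the unavoidable loss for unknown ones. For long trainings of known length, this loss is $\sqrt z/2$ up to an additive constant, under partial and full collusion alike.

The leading constant remains open when $T/L$ is of the same order as $z$, and under bounded link capacity. Limited storage and coalitions that change over time are not covered by our analysis.

\appendix
\subsection{Proof of Lemma~\ref{lem:stop} and Proposition~\ref{prop:opt}}\label{app:pre}
For the lemma, follow $(\y_t)$ until the first $t$ with $\phi(\y_t)\ge T$. In that iteration, move only to a point $\y$ between $\y_{t-1}$ and $\y_t$ with $\phi(\y)=T$, and remain there. This costs $T+\topz(\y)\le T+\topz(\y_T)$. Adding one unit on an available link in each iteration ensures~\eqref{eq:feas} and costs another $T$.

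For the upper bound in the proposition, raise every base station to $\lambda_T$ when it is first met. Then $\phi(\y_t)=w_t\lambda_T\ge t$, and the lemma applies.

For the lower bound, let $(\x_t)$ be feasible. The vector $\x_t$ has at most $z+w_t$ nonzero entries, so its $(z+1)$-st largest entry is at least $t/w_t$. Thus $\topz(\x_T)\ge zt/w_t$ for every $t$, and $|\x_T|=\phi(\x_T)+\topz(\x_T)\ge T+z\lambda_T$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
We may assume $|\cB|=z$. Fix the values of all gradients. It suffices to show that the distribution of the coalition's observations depends only on $\mathcal G^{\mathcal C}$ and $\g^\Sigma$.

By (P1), the number of choices for a client's packets in iteration $t$ does not depend on its earlier packets. Its complete packet vector is therefore uniform among the solutions of $\mathbf M\mathbf p=(\g_{i,1};\dots;\g_{i,T})$. By (P2), every assignment of the packets sent to $\cB$ extends to the same number of solutions. The packets that honest clients send to $\cB$ are hence independent and uniform. The randomness and packets of the colluding clients are independent of these, and their distribution depends only on $\mathcal G^{\mathcal C}$. The keys seen by $\cB$ are uniform and independent of all packets.

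Condition on all client randomness and on the keys seen by $\cB$. Choose $h\in[z+1]\setminus\cB$. In each iteration, every base station $u\notin\cB\cup\{h\}$ shares a fresh key with $h$ that enters only the messages of $u$ and $h$. The messages of all such $u$ to the federator are therefore jointly uniform over all iterations. The messages of $\cB$ are functions of its packets and keys. The message of $h$ equals $\sum_i\g_{i,t}$ minus all other messages, and this sum is determined by $\g^\Sigma$ and $\mathcal G^{\mathcal C}$. This accounts for all observations. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nr}}\label{app:nr}
For $L=0$, the routes in the proof of Theorem~\ref{thm:lower} have no returns. That proof and Theorem~\ref{thm:upper} give the first claim. Let $L\ge1$ from now on.

\emph{Upper bound:}
Put $c=1/(1+\ln H_z)$ and $r=cH_z$. In iteration $t$, raise all base stations in range to $r\lambda_t$. Number the base stations in the order in which they leave, breaking ties arbitrarily. Raise the $j$-th to $cT/j$ in its last iteration in range.

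Fix $t$, and let $w=w_t$ and $\theta=rt/w$. The base stations that have been met and are out of range carry the numbers $1,\dots,J$ for some $J\le w-1$. The other $z+w-J$ that have been met have level at least $\theta$. By~\eqref{eq:theta},
\begin{align*}
\phi(\y_t)&\ge(w-J)\theta+\sum_{j=1}^J\min\{ct/j,\theta\}
\ge\theta+\sum_{j=1}^{w-1}\min\{ct/j,\theta\}\\
&\ge\int_0^w\min\{ct/\xi,\theta\}\,d\xi=ct\big(1+\ln(r/c)\big)=t .
\end{align*}
Also $\topz(\y_T)\le zr\lambda_T+cTH_z=r(T+z\lambda_T)$. Lemma~\ref{lem:stop} and Proposition~\ref{prop:opt} give the ratio $r+2$.

\emph{Lower bound:}
For $j=0,\dots,z$, let phase $j$ consist of the iterations $jL+1,\dots,(j+1)L$, with $\mathcal V_j=\{j+1,\dots,j+z+1\}$ in range. For $k\in[z]$, route $\cR^{(k)}$ passes through phases $0,\dots,k$ and stays at $\mathcal V_k$. Route $\cR^{(\infty)}$ passes through all phases and then stays at a new set of $z^2+z$ base stations. None of these routes has a return.

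Fix a policy of ratio $\rho$. Base station $j\in[z]$ leaves after iteration $jL$, when the policy sees only to the end of phase $j$. Its final load, say $Ta_j$, is therefore the same on $\cR^{(\infty)}$ and on all $\cR^{(k)}$ with $k\ge j$. The argument for~\eqref{eq:good}, with $\tau=(z+1)L$ and $\mu=L$, gives $\sum_ja_j\le\rho(1+3/z)$.

On $\cR^{(k)}$ we have $\lambda_T=T/(k+1)$, so $\OPT(\cR^{(k)})\le3(z+1)T/(k+1)$. The $(z+1)$-st largest final load of the policy is thus at most $3\rho T/(k+1)$. The equality case of~\eqref{eq:theta} and $\phi(\x_T)\ge T$ imply
\begin{equation}\label{eq:nr}
1\le\frac{3\rho}{k+1}+\sum_{j=1}^k\min\Big\{a_j,\frac{3\rho}{k+1}\Big\}.
\end{equation}
Let $D=\lceil H_z\rceil$. Since $\sum_{k=j}^{Dj-1}1/k\le H_{D-1}\le1+\ln H_z$, splitting at $k=Dj$ gives
\[
\sum_{k\ge j}\frac1k\min\Big\{a_j,\frac{3\rho}{k+1}\Big\}\le(1+\ln H_z)a_j+\frac{3\rho}{Dj}.
\]
Divide~\eqref{eq:nr} by $k$ and sum over $k\in[z]$. Using $1+\ln H_z\le z$, we obtain
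\[
H_z\le3\rho+(1+\ln H_z)(1+3/z)\rho+3\rho\le(10+\ln H_z)\rho .
\]
This is the claimed bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}
\emph{Lower bound:}
Let $\cU_1$ have $z^2+z$ elements, and let all later sets equal one subset of size $z+1$. For $T>L+1$, the vector $\x_1$ does not depend on $T$. Taking for $\cB$ the $z$ most loaded members of that subset gives $T\le|\x_1|+|\x_T|/(z+1)$. By Proposition~\ref{prop:opt}, $\OPT\le(2+1/z)T$. Letting $T\to\infty$ shows that the ratio is at least $(z+1)/(2+1/z)>z/2$.

\emph{Upper bound:}
The ratio $z+1$ is always achievable, so assume $\kappa:=z^{1/3}\ge3$. We use water-filling, as in online matching~\cite{kalyan}. Define $\y_t$ by raising all base stations in $\cU_t$ to the common level at which the total increase is $\kappa^2$. Call iteration $t$ \emph{short} if $\phi(\y_t)<t$. In a short iteration, the policy additionally sends one unit to each of $z+1$ base stations in range. These units are not recorded in $\y_t$.

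The policy is feasible. Indeed, let $s\le t$ be the latest iteration that is not short, or $s=0$ if there is none. Then $\phi(\y_t)\ge s$, and the additional units contribute at least $t-s$ by superadditivity.

If no iteration is short, the ratio is at most $\kappa^2$. Otherwise let $\tau$ be the last short one, so that the cost is at most $\kappa^2T+(z+1)\tau$. Put $\theta=\kappa\tau/z$. Let $\mathcal S$ consist of the $z$ base stations with the largest entries in $\y_\tau$ and of all others with entries above $\theta$. Since $\phi(\y_\tau)<\tau$, we have $z\le|\mathcal S|\le z(1+1/\kappa)$.

If $t\le\tau$ and $\cU_t\not\subseteq\mathcal S$, the common level in iteration $t$ is at most $\theta$. Such an iteration increases $\sum_u\min\{y_{t,u},\theta\}$ by $\kappa^2$. By~\eqref{eq:theta}, this sum is at most $(\kappa+1)\tau$ after iteration $\tau$. Hence $\cU_t\subseteq\mathcal S$ in at least $(1-2/\kappa)\tau$ iterations.

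Every feasible schedule puts at least one unit into $\mathcal S$ in each of these iterations. It therefore satisfies
\[
\topz(\x_T)\ge\frac z{|\mathcal S|}\Big(1-\frac2\kappa\Big)\tau\ge\Big(1-\frac3\kappa\Big)\tau .
\]
Together with $\phi(\x_T)\ge T\ge\tau$, this gives $\OPT\ge(2-3/\kappa)\tau$. The ratio is at most $\kappa^2+(z+1)/(2-3/\kappa)=z/2+O(z^{2/3})$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cap}}\label{app:cap}
In this proof, $\OPT$ refers to schedules that respect the link capacity.

\emph{Upper bound:}
Let $\theta=T/\sqrt z$, and let $y_{t,u}$ be the minimum of $\theta$ and the number of iterations up to $t$ in which $u$ is in range. While $\phi(\y_t)\ge t$, follow the rule of Lemma~\ref{lem:stop}, but round one increment up to $1$ instead of adding a unit. At the first $t$ with $\phi(\y_t)<t$, switch permanently to sending one unit to each of $z+1$ base stations. This policy is feasible and respects the capacity. It costs at most $(\sqrt z+2)T$ without a switch and at most $(z+\sqrt z+3)T$ with one.

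Suppose that it switches in iteration $t$, and let $(\x_s)$ be any feasible schedule respecting the capacity. If the $(z+1)$-st largest entry of $\x_t$ were at most $\theta$, truncating all entries at $\theta$ would leave $\phi(\x_t)$ unchanged. The truncated vector is at most $\y_t$, which contradicts $\phi(\y_t)<t$. Hence $\OPT\ge T+z\theta=(\sqrt z+1)T$. In both cases the ratio is at most $\sqrt z+2$.

\emph{Lower bound:}
Use the routes from the proof of Theorem~\ref{thm:lower}(a), with $K=m_k=\lfloor\sqrt z\rfloor$. Keep the initial set $\mathcal A\cup\mathcal S_1$ in range for $T_0=\lceil T/(K+1)\rceil$ iterations before the phases start. For large $T$, the argument for~\eqref{eq:key} is unchanged.

Filling all links in the first $T_0$ iterations, and sending one unit per iteration afterwards, gives $\OPT(\cR^{(k)})\le(z+K+1)T_0+T$. Treating iterations separately gives
\[
\OPT(\cR^{(\infty)})\le\frac{z+K+1}{K+1}T_0+KL(z+1)+(1+1/z)T .
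\]
Insert both bounds into~\eqref{eq:key}, divide by $T$, and use $K^2\le z<(K+1)^2$. As $T\to\infty$, we obtain $K/\rho\le3+4/K+o(1)$. The limit inferior of the ratio is thus at least $K/3-4/9\ge\sqrt z/3-1$. \hfill$\square$

\end{document}
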